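\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LH}{\mathbf{L}_H}
\newcommand{\JH}{\mathbf{J}_H}
\newcommand{\MG}{\mathbf{M}_G}
\newcommand{\Deg}{\mathbf{D}_H}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\nxt}{\mathrm{succ}}
\newcommand{\PLS}{\mathsf{PLS}}
\newcommand{\CLS}{\mathsf{CLS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Computing and Counting the Eigenvalues of Hypergraph Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Spectral algorithms for hypergraphs use two non-linear operators: the Laplacian $\LH$, which detects sparse cuts, and the operator $\JH$ of Macgregor and Sun, which detects bipartite components. Since their optimal eigenvectors are hard to find, one runs a diffusion and accepts any eigenvector that improves on the starting vector. We prove that computing such an eigenvector to high precision is $\PLS$-complete for both operators, already in rank three. Even finding one with eigenvalue at most $1/2$, when a much smaller eigenvalue is known to exist, is $\CLS$-hard. We also determine the size of the spectrum. The largest possible number of eigenvalues of $\LH$ on $n$ vertices is exactly $(F_n+1)/2$, where $F_n$ is the ordered Bell number, and for $\JH$ it lies between $F_{n-1}$ and $F_n$.
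\end{abstract}

\section{Introduction}
Spectral graph algorithms rest on two facts: a Laplacian on $n$ vertices has at most $n$ eigenvalues, and its eigenvectors can be computed to any precision in polynomial time. For hypergraphs, Cheeger-type inequalities with no loss in the rank are obtained from non-linear operators. These are the Laplacian $\LH$ for conductance~\cite{Lou,CLTZ} and the operator $\JH$ for bipartiteness~\cite{MS}. In this paper we ask what becomes of the two facts for these operators.

\subsection{Our contribution}
Our first result concerns computation. Macgregor and Sun~\cite{MS} show that the least eigenvalue of $\JH$ is $\mathsf{NP}$-hard to approximate. Their algorithm therefore pursues a weaker goal. It follows a heat diffusion, along which the Rayleigh quotient decreases, towards \emph{some} eigenvector. With a suitable start, the eigenvalue is at most the least eigenvalue of the clique reduction. Their time bound is polynomial in $1/\epsilon$, where $\epsilon$ is the accuracy, whereas for graphs a polynomial in $\log(1/\epsilon)$ suffices.

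We show that the weaker goal is itself intractable at high precision, whichever algorithm is used. For both operators, finding an eigenvector that is no worse than a given starting vector is $\PLS$-complete, that is, as hard as any local search problem. If every non-trivial eigenvalue up to $1/2$ is acceptable, the problem is still $\CLS$-hard. Beyond $1/2$, the Cheeger bound $\sqrt{2\lambda}$ is vacuous. In particular, an eigenvector with the guarantee of~\cite[Theorem~4.1]{MS} cannot be computed exactly, or in time polynomial in $\log(1/\epsilon)$, unless every problem in $\CLS$ has a polynomial-time algorithm. See Theorem~\ref{thm:main}.

Our second result concerns the size of the spectrum. Chan et al.~\cite{CLTZ} asked whether $\LH$ has more than two eigenvalues. Macgregor and Sun gave an example with three, and a family in which $\JH$ has $2^{n/3}$ eigenvectors sharing one eigenvalue. They left the number of eigenvalues open. We prove that its maximum for $\LH$ is exactly
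\[
\frac{F_n+1}{2}\sim\frac{n!}{4(\ln 2)^{n+1}},
\]
where $F_n$ counts the ordered partitions of an $n$-element set. For $n=3,4,5$ this equals $7,38,271$. For $\JH$ we determine the maximum up to a factor $O(n)$. See Theorem~\ref{thm:count}.

\subsection{Related work}
The bipartiteness ratio is due to Trevisan~\cite{Tre}. The operator $\LH$ is extended to submodular edge functions in~\cite{Yos19,LM}, and~\cite{LM} constructs $n$ variational eigenvalues, counted with multiplicity. The heat diffusion of $\LH$ is discretised in~\cite{IMTY,ACDOT}. Yoshida~\cite{Yos26} solves Laplacian systems for $\LH$ to high accuracy in almost-linear time. Earlier hardness results~\cite{CLTZ,MS} concern globally optimal eigenvalues, and leave open whether other eigenvectors are easy to find. The analogous counting question for graph $p$-Laplacians is posed in~\cite{DTZ}.

The classes $\PLS$ and $\CLS$ are introduced in~\cite{JPY} and~\cite{DP}. Fearnley et al.\ prove that $\CLS=\mathsf{PPAD}\cap\PLS$~\cite{FGHS1}, and that finding a stationary point of a quadratic program is $\CLS$-complete~\cite{FGHS2}. We use the latter theorem directly. Our $\PLS$-hardness proof is self-contained but borrows three ideas. Local search is encoded by smooth functions of two variables in~\cite{FGHS1,HZ}. A function is assembled as a maximum of local pieces in the mesa construction of~\cite{FGHS2}. Reflections are used to obtain small linear programs in~\cite{BN,KP}.

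\subsection{Organisation}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:problem} states the main result and gives a local search algorithm, and Section~\ref{sec:hard} proves hardness. Section~\ref{sec:count}, which can be read directly after Section~\ref{sec:prelim}, counts the eigenvalues.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Hypergraphs.}
Let $H=(V,E,w)$ have $n$ vertices, none of them isolated, and positive weights. The \emph{rank} $|e|$ of every edge is at least two. We write $d(v)=\sum_{e\ni v}w(e)$ and $\vol(V)=\sum_v d(v)$, and let $\Deg$ be the diagonal matrix of degrees. The inner product $\ip fg_w=f^\top\Deg g$ defines the norm $\|\cdot\|_w$, and $|\cdot|$ is the Euclidean norm. The \emph{clique reduction} gives weight $w(e)/(|e|-1)$ to each pair inside each edge $e$.

\paragraph{The two operators.}
Put $\sigma=-1$ for $\LH$ and $\sigma=1$ for $\JH$, and define
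\[
\Delta_f(e)=\max_{u\in e}f(u)+\sigma\min_{v\in e}f(v),\qquad
Q(f)=\sum_e w(e)\Delta_f(e)^2,\qquad R(f)=\frac{Q(f)}{\|f\|_w^2}.
\]
A graph $G$ is \emph{compatible} with $f$ if it arises by splitting each $w(e)$ into non-negative shares among the pairs $\{u,v\}$, $u\ne v$, in which $u$ maximises and $v$ minimises $f$ on $e$. Let $\MG=\mathbf D_G+\sigma\mathbf A_G$ be its Laplacian or signless Laplacian. Then $f^\top\MG f=Q(f)$, and $\Deg^{-1}\MG$ has norm at most $2$.

We call $(\lambda,f)$, with $f\neq0$, an \emph{eigen-pair} if $\MG f=\lambda\Deg f$ for some compatible $G$. A non-zero vector is always \emph{admissible} for $\JH$, and is admissible for $\LH$ if $\ip f\one_w=0$. An \emph{$\epsilon$-eigen-pair} consists of an admissible $f$ and $\lambda=R(f)$ such that, for some compatible $G$,
\[
\|\Deg^{-1}\MG f-\lambda f\|_w\le\epsilon\|f\|_w .
\]

\begin{remark}
In~\cite{CLTZ,MS} the graph $G$ is selected by rules on the rates of change of tied vertices. At an eigen-pair tied vertices have equal rates, so these rules are met. The flow argument that recovers the shares in~\cite{MS} does not constrain their signs. We require them to be non-negative, so that $G$ is a weighted graph in the usual sense, and our hardness results are for this definition.
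\end{remark}

\paragraph{Search problems.}
All numbers are rational and written in binary. An instance of \textsc{Iter} is a circuit computing $\nxt:[N]\to[N]$ with $\nxt(u)\ge u$ and $\nxt(1)>1$. Call $u$ \emph{active} if $\nxt(u)>u$. A \emph{solution} is an active $u$ for which $\nxt(u)$ is not active. \textsc{Iter} is $\PLS$-complete~\cite{Mor}.

Let $p$ be a quadratic polynomial on a box. A point $z$ of the box is \emph{$\delta$-stationary} if $\ip{\nabla p(z)}{z'-z}\ge-\delta$ for all $z'$ in the box.

\begin{theorem}[\cite{FGHS2}]\label{thm:qp}
Given $p$, a box and $\delta>0$, finding a $\delta$-stationary point is $\CLS$-hard.
\end{theorem}

\section{The eigen-pair problem and a local search algorithm}\label{sec:problem}
The input of the problem \textsc{EigenPair} is a hypergraph $H$, an admissible vector $f_0$ and $\epsilon\in(0,1)$. The task is to find an $\epsilon$-eigen-pair with $\lambda\le R(f_0)+\epsilon$.

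\begin{theorem}[Main Result]\label{thm:main}
The following statements hold for each of $\LH$ and $\JH$.
\begin{enumerate}
\item \textsc{EigenPair} is $\PLS$-complete, even if all edges have rank at most three.
\item Fix $\lambda^*\in(0,1/50]$. Given $H$ and $\epsilon$, it is $\CLS$-hard to find any $\epsilon$-eigen-pair with $\lambda\le1/2$. This holds even if all edges have rank at most three, and the clique reduction has an admissible eigenvector with eigenvalue at most $\lambda^*$.
\end{enumerate}
\end{theorem}

We begin with the upper bound. Ties can force the steps of a descent method to be very short, and we avoid this by treating near-ties as ties.

\begin{lemma}\label{lem:member}
\textsc{EigenPair} belongs to $\PLS$.
\end{lemma}
\begin{proof}
Let $\|\cdot\|_w$ and $\|\cdot\|_\infty$ differ by a factor of at most $\kappa$, and put $\theta=c\epsilon/(n\kappa)$ for a small constant $c$. Let $f$ be admissible with $1\le\|f\|_w\le2$. Sort its values, and cut them into groups at every gap larger than $\theta$. Replacing each group by its weighted mean gives an admissible $\bar f$ with $\|f-\bar f\|_w\le c\epsilon$.

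The residuals $\Deg^{-1}\MG\bar f-R(\bar f)\bar f$, over all $G$ compatible with $\bar f$, form a convex polytope. Its point $r$ of least norm is found by convex quadratic programming. If $\|r\|_w\le\epsilon\|\bar f\|_w$, then we stop and output $\bar f$. Otherwise every residual $r'$ satisfies $\ip{r'}r_w/\|r\|_w\ge\|r\|_w\ge\epsilon/2$, and we move from $f$ in the direction $-r$ by a distance between $\theta/(8\kappa)$ and $\theta/(4\kappa)$.

This move preserves admissibility and the order of the groups. Hence a graph $G$ compatible with a point $x$ of the segment is also compatible with $\bar f$, and its residual $\Deg^{-1}\MG x-R(x)x$ is within $O(c\epsilon)$ of its residual at $\bar f$. On each piece of the segment, $R$ is the Rayleigh quotient of one such $G$, whose gradient is $2/\|x\|_w^2$ times the residual. So the move decreases $R$ by $\Omega(\epsilon\theta/\kappa)$.

Finally we rescale, and round to a fixed grid of admissible vectors that is fine enough to keep half of this decrease. This defines a polynomial-time improving step on the grid points with $R\le R(f_0)+\epsilon/2$, and rounding $f_0$ gives such a point. At a local optimum the procedure stops, and $R(\bar f)\le R(f_0)+\epsilon$.
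\end{proof}

\section{Hardness of the eigen-pair problem}\label{sec:hard}
The reduction has three steps. We turn \textsc{Iter} into a smooth function on the square, this function into a quadratic program, and an arbitrary quadratic program into the lower part of the spectrum of a hypergraph.

\subsection{From local search to a function on the square}
\begin{lemma}\label{lem:plane}
An instance of \textsc{Iter} yields in polynomial time a power of two $K$, a point $y^0$ and a function $g:[0,1]^2\to\R$ with the following properties.
\begin{enumerate}
\item $|g|\le1$, $|\nabla g|\le1$, and $\nabla g$ is $1$-Lipschitz. At dyadic points, $g$ and $\nabla g$ are dyadic and computable in polynomial time.
\item If $y_1\le1/2$, then $y_i\le1/2$ and $\partial_i g(y)\le-1/K$ for some $i\in\{1,2\}$.
\item $g(y^0)=-5/(2K)$, and every $y$ with $y_1>1/2$ and $g(y)\le-2/K$ yields a solution.
\end{enumerate}
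\end{lemma}
\begin{proof}
A \emph{profile} is an integer sequence indexed by $j\ge0$. The \emph{well} of $u\in[N]$ is $\{2u,2u+1\}$. For $0\le k\le N$, let $P_{3k}(j)=-j$ if $j$ lies in the well of an active $u$ such that $u>k$ or $u$ is a solution, and let $P_{3k}(j)=0$ otherwise. Put $P_i=P_{3N}$ for $i>3N$.

If $P_{3k-3}=P_{3k}$, then we let the two intermediate profiles equal them too. Otherwise $k$ is active and is not a solution. Then $u=\nxt(k)>k$ is active, and its well is present in both profiles. In this case we let the intermediate profiles agree with $P_{3k}$ for $j\ge2u$, and set
\[
P_{3k-2}(j)=-j,\qquad P_{3k-1}(j)=2u-j\qquad\text{for } j<2u.
\]
Both are strictly decreasing on $j\le2u+1$. Moreover, $P_{3k-2}\le P_{3k-3}$ and $P_{3k}\le P_{3k-1}$. Hence, for every $i$ and every window $\{j,j+1,j+2\}$, one of the following holds:
\begin{itemize}
\item[(A)] $P_{i+1}\le P_i$ on the window;
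\item[(B)] $j<2N$, and both $P_i$ and $P_{i+1}$ are strictly decreasing on the window.
\end{itemize}

We interpolate each profile by the quadratic spline
\[
\hat P(j+\rho)=\tfrac12(1-\rho)^2P(j)+(\tfrac12+\rho-\rho^2)P(j+1)+\tfrac12\rho^2P(j+2),\qquad 0\le\rho\le1 .
\]
Its value is a convex combination of the three entries, and its derivative is a convex combination of their two consecutive differences. Let $T$ be the least power of two with $T\ge8N$, and let $\chi(\tau)=3\tau^2-2\tau^3$. For $t=i+\tau$ with $0\le\tau\le1$, define
\[
\Phi(t,r)=(1-\chi(\tau))\hat P_i(r)+\chi(\tau)\hat P_{i+1}(r)-t/T .
\]
On $[0,T]^2$ this function is continuously differentiable, and its derivatives of order at most two are $O(T)$. We have $\partial_t\Phi\le-1/T$ in case (A), and $\partial_r\Phi\le-1$ in case (B). Also $\Phi(0,2)=-5/2$. If $t>T/2$ and $\Phi(t,r)\le-2$, then $\hat P_{3N}(r)<0$, so the window of $r$ meets the well of a solution. The lemma follows with $g(y)=\Phi(Ty)/K$ and $y^0=(0,2/T)$, for a sufficiently large $K=\Theta(T^3)$.
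\end{proof}

\subsection{From the square to a quadratic program}
Let $\gamma=1/(64K)$, and call the points of $\gamma\mathbb Z^2\cap[0,1)^2$ \emph{sites}. Let $\ell_c$ be the affine function tangent to $|y|^2+g(y)$ at the site $c$, and put
\[
h(y)=\max_c\ell_c(y),\qquad \tilde g(y)=h(y)-|y|^2 .
\]
The difference $|y|^2+g(y)-\ell_c(y)$ lies between $\frac12|y-c|^2$ and $\frac32|y-c|^2$, and some site is within $\sqrt2\gamma$ of $y$. Therefore
\begin{equation}\label{eq:near}
g-3\gamma^2\le\tilde g\le g,\qquad\text{and}\qquad \ell_c(y)=h(y)\ \Longrightarrow\ |y-c|\le\sqrt6\,\gamma .
\end{equation}
The function $h$ has exponentially many pieces. We show that it has a short convex description once a large multiple of $|y|^2$ is added. It is essential that this multiple does not depend on the accuracy.

\begin{lemma}\label{lem:lift}
We can compute in polynomial time a number $M>0$ with the following property. For every $\delta>0$, we can compute in polynomial time a convex quadratic polynomial $q(y,z)$ and a box $Z$ such that
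\[
\Bigl|\min_{z\in Z}q(y,z)-M|y|^2-h(y)\Bigr|\le\delta\qquad\text{for all }y\in[0,1]^2 .
\]
\end{lemma}
\begin{proof}
\emph{An exact formula.} Divide the sites into $256$ families according to their coordinates modulo $16\gamma$, and fix one family. Its sites are named by the remaining binary digits of their coordinates. The \emph{cell} of $c$ is $c+[-4\gamma,4\gamma]^2$, so distinct cells of the family are at least $8\gamma$ apart. A \emph{literal} prescribes the value of one digit. If $A$ is the union of the cells whose sites satisfy it, we associate with the literal the convex function
\[
\psi_A(y)=\max_{a\in A}\bigl(2\ip ay-|a|^2\bigr)=|y|^2-\mathrm{dist}(y,A)^2 .
\]

Expanding the coefficients of $\ell_c$ in binary gives $\ell_c=\sum_{i=1}^k\beta_i(c)\,e_i$ with $\beta_i(c)\in\{0,1\}$. Here $k$ is polynomial, and the $e_i$ are fixed functions of the form $\pm2^j$, $\pm2^jy_1$ or $\pm2^jy_2$, with $|e_i|\le8$ on the square. Take a circuit of polynomial size $s$, made of binary AND and OR gates applied to literals, that computes every $\beta_i$ and its negation. Evaluate it on the functions $\psi_A$, reading OR as the maximum and AND as the average. Let $\phi_i$ and $\bar\phi_i$ be the functions obtained for $\beta_i$ and its negation.

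Fix $y$, and let $c$ be the site of a nearest cell of the family. Call $|y|^2$ minus the value of a gate its \emph{deficit}. Every other cell is at distance at least $4\gamma$ from $y$. By induction over the circuit, all deficits are non-negative, and a gate that is false at $c$ has deficit at least $2^{-s}\gamma^2$. If $y$ is in the cell of $c$, then a gate that is true at $c$ has deficit zero. With $\Lambda=2^{s+3}/\gamma^2$, it follows that
\[
\max\bigl(\Lambda\phi_i(y)+e_i(y),\ \Lambda\bar\phi_i(y)\bigr)\le\Lambda|y|^2+\beta_i(c)e_i(y),
\]
with equality if $y$ is in the cell of $c$. Sum the left-hand side over $i$, and take the maximum over the families. By~\eqref{eq:near}, $y$ lies in the cell of any site attaining $h(y)$. So the result is exactly $M|y|^2+h(y)$, where $M=k\Lambda$.

\emph{A linear program.} Replace each cell by its points on a finer dyadic grid, omitting its top and right sides. A mesh of order $\delta/M$ changes the formula by at most $\delta/2$. Call the new function $\Psi$. Each $A$ is now a product of two sets of the form
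\[
X=\Bigl\{x_0+\sum_{j\in I}x_j2^{-j}\ :\ x_j\in\{0,1\}\text{ for }j\in I\Bigr\},
\]
so $\psi_A$ is a sum of two one-dimensional functions $\psi_X$. Such a set $X$ is symmetric about its midpoint $\mu$, and its upper half $X'$ has the same form with one digit fewer. For all real $y$,
\[
\psi_X(y)=\min\bigl\{\psi_{X'}(y')+2\mu(y-y')\ :\ y'\ge y,\ y'\ge2\mu-y\bigr\}.
\]
Indeed, the expression is non-decreasing in $y'$ because $X'\subset[\mu,\infty)$, and at $y'=\mu+|y-\mu|$ it equals $y^2-\mathrm{dist}(y,X)^2$. After $|I|$ such steps we reach a single point, whose function is affine.

All other operations in the formula are convex and non-decreasing in the preceding gates. We give each of them a variable, bounded below by the corresponding affine expressions. This yields
\[
\Psi(y)=\min_z\{o(y,z):c_j(y,z)\le0\text{ for all }j\}
\]
with polynomially many affine functions $o$ and $c_j$. Every step is Lipschitz, so there is a number $\Gamma$ of polynomial bit length with two properties. For each $y$ in the square, some optimal $z$ has all entries and all slacks bounded by $\Gamma$. If $z$ violates each constraint by at most $v$, then $o(y,z)\ge\Psi(y)-\Gamma v$.

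\emph{A quadratic penalty.} Restrict the entries of $z$ to $[-\Gamma,\Gamma]$, add variables $z'_j\in[0,\Gamma]$, and let
\[
q=o+\frac{\Gamma^2}{\delta}\sum_j(c_j+z'_j)^2 .
\]
The minimum of $q$ over $(z,z')$ is at most $\Psi(y)$. It is at least $\Psi(y)+\min_v(\Gamma^2v^2/\delta-\Gamma v)=\Psi(y)-\delta/4$.
\end{proof}

\begin{lemma}\label{lem:plsqp}
Given a quadratic polynomial $p$ on a box, a point $x^0$ of the box and $\delta>0$, it is $\PLS$-hard to find a $\delta$-stationary point $x$ with $p(x)\le p(x^0)+\delta$.
\end{lemma}
\begin{proof}
Put $\rho=\gamma/(M+1)$ and $\delta=\gamma\rho$, and take $q$ from Lemma~\ref{lem:lift}. Define $p=q-(M+1)|y|^2$ on $[0,1]^2\times Z$, so that $\min_zp(y,z)$ is within $\delta$ of $\tilde g(y)$. Let $x^0=(y^0,z^0)$, where $z^0$ minimises the convex function $q(y^0,\cdot)$.

Let $x=(y,z)$ be as in the statement. Since $q$ is convex, $p(y',z')\ge p(x)-\delta-(M+1)|y'-y|^2$ throughout the box. Hence
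\[
\tilde g(y')\ge\tilde g(y)-3\delta-(M+1)\rho^2=\tilde g(y)-4\gamma\rho\qquad\text{whenever }|y'-y|\le\rho .
\]
Suppose that $y_1\le1/2$, and obtain $y'$ by adding $\rho$ to the coordinate given by Lemma~\ref{lem:plane}. By~\eqref{eq:near}, the gradient of any active piece of $\tilde g$ is within $3\sqrt6\gamma<8\gamma$ of $\nabla g$. So the slope of $\tilde g$ between $y$ and $y'$ is at most $-1/K+9\gamma=-55\gamma$, a contradiction. Thus $y_1>1/2$. Finally,
\[
g(y)\le p(x)+\delta+3\gamma^2\le g(y^0)+3\delta+3\gamma^2\le-2/K,
\]
so $y$ yields a solution of \textsc{Iter}.
\end{proof}

\subsection{From a quadratic program to a hypergraph}
Our hypergraphs consist of a few heavy vertices and one light vertex for each variable. The heavy vertices fix the eigenvalue near a constant $\lambda_0$, and hold two vertices $s,t$ at opposite values. An edge $\{s,t,i\}$ has no effect on $i$ while $f(i)$ lies strictly between these values, so it acts as a box constraint. The term $\lambda f(i)$ in the eigenvector equation supplies the negative curvature.

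\begin{lemma}\label{lem:embed}
Fix a rational $\lambda_0\in(0,1/100]$ and one of the two operators. Given a quadratic polynomial $p$ on a box, a point $z^0$ of the box and $\delta\in(0,1)$, we can construct in polynomial time a hypergraph $H$ of rank at most three, an admissible $f_0$ and $\epsilon>0$ such that the following hold.
\begin{enumerate}
\item $R(f_0)+\epsilon\le2\lambda_0$, and the clique reduction has an admissible eigenvector with eigenvalue at most $2\lambda_0$.
\item From any $\epsilon$-eigen-pair with $\lambda\le1/2$, we can compute in polynomial time a $\delta$-stationary point $z$ of $p$.
\item If moreover $\lambda\le R(f_0)+\epsilon$, then $p(z)\le p(z^0)+\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Constants in this proof may depend on $\lambda_0$. After rescaling we may assume that the box is $[-1,1]^m$, and that $p(z)=z^\top Bz+2b^\top z$ with $B$ symmetric and $\sum_{ij}|B_{ij}|+\sum_i|b_i|\le1$.

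We may also assume that $B_{ij}\ge0$ for $i\ne j$. To see this, add variables $z'\in[-1,1]^m$, and let $p^\circ(z,z')$ arise from $p$ by replacing each off-diagonal term $B_{ij}z_iz_j$ having $B_{ij}<0$ with $-B_{ij}z_iz'_j$. Then $p^\circ(z,-z)=p(z)$. A $(\delta/2)$-stationary point of $p^\circ+C|z+z'|^2$ satisfies, for all $y\in[-1,1]^m$,
\[
\ip{\nabla p^\circ(z,z')}{(y-z,\,-y-z')}-2C|z+z'|^2\ge-\delta/2 .
\]
The first term is $O(1)$, so $|z+z'|=O(C^{-1/2})$. Up to this error, the first term equals $\ip{\nabla p(z)}{y-z}$, and $p^\circ(z,z')$ equals $p(z)$. Hence it suffices to treat the new polynomial, rescaled, with a large $C=\Theta(\delta^{-2})$ and starting point $(z^0,-z^0)$.

\medskip\noindent\emph{Common part of the constructions.}
We use a large parameter $W$ and a small parameter $\eta$, and put $\epsilon=\eta/(W^2\vol(V))$. Each light vertex $i\in[m]$ has degree exactly $1$ and lies in one edge $e_i=\{s,t,i\}$, of weight $\omega_i\ge1-2\lambda_0$. All other edges have rank two. The weights between heavy vertices are, up to an additive $O(m)$, equal to $W$ times those of a fixed graph $G_0$. On admissible vectors, $G_0$ has the simple eigenvalue $\lambda_0$, and its other eigenvalues are at least $0.99$. The eigenvector $\phi$ for $\lambda_0$ satisfies $\phi(s)=-\phi(t)=\|\phi\|_\infty=1$.

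For a vector $f$ we write
\[
a=\frac{f(s)-f(t)}2,\qquad v_i=f(i)-\frac{f(s)+f(t)}2,
\]
and let $z_i$ be the point of $[-1,1]$ nearest to $v_i/a$. The vector $f_0$ equals $\phi$ on the heavy vertices and $z^0$ on the light ones. For $\LH$ we subtract its weighted mean. Its Rayleigh quotient is $\lambda_0+O(m/W)$ both in $H$ and in the clique reduction, which gives the first statement.

Now let $(\lambda,f)$ be an $\epsilon$-eigen-pair with $\lambda\le1/2$, scaled so that $\|f\|_\infty=1$ and $a\ge0$. The equation $(\MG f)(u)=\lambda d(u)f(u)$ holds at each vertex $u$ up to an error of $\eta/W^2$. Let $\xi_i$ be the contribution of $e_i$ to $(\MG f)(i)$.

Some heavy vertex has $|f|\ge1/4$. Otherwise $|f(i)|=1$ for some light $i$, and then $f(i)\xi_i\ge\frac34\omega_i>0.7$. No other edge at $i$ contributes with the opposite sign, so this contradicts $\lambda\le1/2$. The equations at the heavy vertices, divided by $W$, are the eigenvector equations of $G_0$ up to $O(m/W)$. For $\LH$, the mean of $f$ on these vertices is $O(m/W)$ as well. Expanding in the eigenvectors of $G_0$ gives
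\begin{equation}\label{eq:heavy}
\lambda=\lambda_0+O(m/W),\qquad a\ge1/5,\qquad f=a\phi+O(m/W)\ \text{on the heavy vertices}.
\end{equation}

\medskip\noindent\emph{The operator $\JH$.}
Let $\eta=c\delta/m$ for a small constant $c$, and let $W=m^2/\eta^2$. The heavy vertices are $s,t,o$, with $w(st)=(1-\lambda_0)W$ and $w(so)=w(to)=\lambda_0W$. The eigenvalues of this triangle are $\lambda_0$, $1-\lambda_0$ and $2$, and $\phi=(1,-1,0)$. For distinct light vertices let $w(ij)=\eta B_{ij}$, omitting edges of weight zero. Define the remaining weights, all of them positive, by
\[
w(is)-w(it)=\eta b_i,\qquad w(is)+w(it)+\eta\sum_{j\ne i}B_{ij}=\lambda_0+\eta B_{ii}=1-\omega_i .
\]
By~\eqref{eq:heavy}, the equation at $i$ reads $\eta(Bv+ab)_i+\xi_i=O(\eta^2)$. Since $f(s)+f(t)=O(\eta^2)$, we have $\xi_i=\omega_i(v_i-az_i)+O(\eta^2)$, whether $|v_i|$ is smaller than, equal to or larger than $a$. Therefore $|v_i-az_i|=O(\eta)$, and
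\[
(Bz+b)_i=-\frac{\omega_i}{\eta a}(v_i-az_i)+O(\eta).
\]
The quantity $v_i-az_i$ is positive only if $z_i=1$, and negative only if $z_i=-1$. So $z$ is $O(m\eta)$-stationary.

For the third statement, write
\[
Q(f)-\lambda_0\|f\|_w^2=\sum_ew(e)\Bigl(\Delta_f(e)^2-\lambda_0\sum_{u\in e}f(u)^2\Bigr).
\]
The three heavy edges make a non-negative total contribution. Dropping the terms $\Delta_f(e_i)^2$ and using~\eqref{eq:heavy}, the other edges contribute at least
\[
\eta(v^\top Bv+2ab^\top v)+C_0a^2-O(m^2/W)=a^2(\eta p(z)+C_0)-O(\eta^2),
\]
where $C_0=O(m)$ depends only on $H$. As $\|f\|_w^2=2Wa^2+O(m)$, we obtain
\[
\lambda\ge\lambda_0+\frac{C_0+\eta p(z)-O(\eta^2)}{2W}.
\]
For $f_0$ all dropped terms vanish, so $R(f_0)=\lambda_0+(C_0+\eta p(z^0)+O(\eta^2))/(2W)$. Hence $\lambda\le R(f_0)+\epsilon$ implies $p(z)\le p(z^0)+O(\eta)$.

\medskip\noindent\emph{The operator $\LH$.}
Let $W=m^2/(c\delta)$ for a small constant $c$, and let $\eta=W^{-2}$. There are six heavy vertices, forming two triples $T_s\ni s$ and $T_t\ni t$, and each of them will have degree exactly $W$. The quadratic form $P(f)=v^\top Bv+2ab^\top v$ is unchanged by adding a constant to $f$. It can therefore be written as $\sum_{\{u,u'\}}c_{uu'}(f(u)-f(u'))^2$, with coefficients of either sign and $\sum|c_{uu'}|=O(1)$. Using the target degrees, give every pair the weight
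\[
\lambda_0\,d(u)d(u')/\vol(V)+\eta\,c_{uu'}>0 .
\]
Choose $\omega_i$ to bring the degree of $i$ to $1$, and subtract $\sum_i\omega_i$ from $w(st)$. Finally, add weight to the three pairs in each triple so that all heavy degrees equal $W$. These added weights are $\frac12(1-\frac56\lambda_0)W+O(m)$. So $G_0$ has the eigenvalues $0$ and $\lambda_0$ and four eigenvalues above $1$, and $\phi$ is $1$ on $T_s$ and $-1$ on $T_t$.

On admissible vectors, the weights $\lambda_0d(u)d(u')/\vol(V)$ act as $\lambda_0\Deg$. With $\mu=\lambda-\lambda_0$, the equation at $i$ is therefore
\begin{equation}\label{eq:light}
\eta(Bv+ab)_i+\xi_i=\mu f(i)+O(\eta/W^2).
\end{equation}
In particular $|\xi_i|=O(|\mu|+\eta)$. If $|v_i|>a$, then $|\xi_i|\ge2a\omega_i$, which contradicts~\eqref{eq:heavy}. Hence $v=az$. Moreover, $\xi_i$ is positive only if $z_i=1$, and negative only if $z_i=-1$.

We need a better bound on $\mu$, and get it by adding the equations at the vertices of $T_s$. The weights added inside $T_s$ cancel. The edge $e_i$, together with the weight $\omega_i$ removed from $st$, contributes either $0$ or $-\xi_i$. So $|\mu|W=O(m(|\mu|+\eta))$, that is, $\mu=O(m\eta/W)$. Now~\eqref{eq:light} gives $(Bz+b)_i=-\xi_i/(\eta a)+O(m/W)$, and $z$ is $O(m^2/W)$-stationary.

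Finally, since $|v_i|\le a$ for all $i$, we have $Q(f)\ge\lambda_0\|f\|_w^2+\eta a^2p(z)$. For $f_0$, which is constant on each triple, the corresponding relation is an equality. As $\|f\|_w^2=6Wa^2+O(m)$, we get
\[
\lambda\ge\lambda_0+\frac{\eta}{6W}\bigl(p(z)-O(m/W)\bigr),\qquad
R(f_0)=\lambda_0+\frac{\eta}{6W}\bigl(p(z^0)+O(m/W)\bigr),
\]
and the third statement follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first statement follows from Lemmas~\ref{lem:member}, \ref{lem:plsqp} and~\ref{lem:embed}. The second follows from Theorem~\ref{thm:qp} and Lemma~\ref{lem:embed}, applied with $\lambda_0\le\lambda^*/2$.
\end{proof}

\begin{remark}
The reductions need $z$ only to polynomially many bits. So both hardness statements also hold if the task is to output a given number of digits of an exact eigenvector.
\end{remark}

\section{The number of eigenvalues of \texorpdfstring{$\LH$ and $\JH$}{LH and JH}}\label{sec:count}
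\begin{theorem}\label{thm:count}
Let $n\ge3$, and consider all hypergraphs on $n$ vertices.
\begin{enumerate}
\item The maximum number of distinct eigenvalues of $\LH$ is exactly $(F_n+1)/2$.
\item The maximum number of distinct eigenvalues of $\JH$ lies between $F_{n-1}$ and $F_n$.
\end{enumerate}
Both lower bounds are achieved with edges of rank at most three.
\end{theorem}

For an ordered partition $\pi$ of $V$, let $U_\pi$ be the space of vectors that are constant on its blocks. Let $C_\pi\subseteq U_\pi$ be the cone of those whose values strictly decrease from block to block. These cones partition $\R^V$, and reversing $\pi$ negates $C_\pi$. All vectors in $C_\pi$ have the same compatible graphs $G$. For $f,g\in U_\pi$, the number $Q_\pi(f,g)=g^\top\MG f$ is the same for all these graphs. Hence every eigen-pair with $f\in C_\pi$ satisfies
\begin{equation}\label{eq:face}
Q_\pi(f,g)=\lambda\ip fg_w\qquad\text{for all }g\in U_\pi ,
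\end{equation}
which is a symmetric linear eigenvalue problem on $U_\pi$.

\subsection{The upper bounds}
\begin{lemma}\label{lem:one}
If $\pi$ has at least two blocks, then the eigenvectors in $C_\pi$ account for at most one non-zero eigenvalue of $\LH$, and for at most two eigenvalues of $\JH$.
\end{lemma}
\begin{proof}
By~\eqref{eq:face}, eigenvectors in $C_\pi$ with different eigenvalues are orthogonal. On the other hand, if $f,g\in C_\pi$ are both orthogonal to $\one$, then Chebyshev's sum identity gives
\[
\vol(V)\,\ip fg_w=\sum_{\{u,v\}}d(u)d(v)\,(f(u)-f(v))(g(u)-g(v))>0 .
\]
An eigenvector of $\LH$ with non-zero eigenvalue is orthogonal to $\one$, which proves the first claim. For the second, suppose that $f_1,f_2,f_3\in C_\pi$ are pairwise orthogonal, with weighted means $c_1,c_2,c_3$. Applying the inequality to the vectors $f_i-c_i\one$ shows that $c_ic_j<0$ for all three pairs, which is impossible.
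\end{proof}

\subsection{The lower bounds}
We first construct symmetric hypergraphs with an eigenvector in every relevant cone, and then perturb the weights to separate the eigenvalues. Let $G_\pi$ be the graph compatible with $C_\pi$ in which every weight is split evenly. Suppose that $H$ is invariant under all permutations within the blocks of $\pi$, and that $f\in U_\pi$ solves~\eqref{eq:face}. Then $\mathbf M_{G_\pi}f-\lambda\Deg f$ is constant on each block and sums to zero on it. Hence
\begin{equation}\label{eq:sym}
\mathbf M_{G_\pi}f=\lambda\Deg f .
\end{equation}

\begin{lemma}\label{lem:persist}
In this situation, suppose that $\lambda$ is a simple eigenvalue of~\eqref{eq:face} and that $f\in C_\pi$. Suppose also that any two vertices $u,v$ in a common block lie in an edge $e=\{u,v,x\}$ with $x$ outside the block and $\Delta_f(e)\ne0$. Then, for all weights $w'$ near $w$, the hypergraph $(V,E,w')$ has an eigenvalue $\lambda_\pi(w')$ that is analytic in $w'$ and equals $\lambda$ at $w$. If $\|f\|_w=1$, then at $w$ every edge $\{u,v\}$ of rank two satisfies
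\begin{equation}\label{eq:deriv}
\partial\lambda_\pi/\partial w(uv)=(f(u)+\sigma f(v))^2-\lambda\bigl(f(u)^2+f(v)^2\bigr).
\end{equation}
\end{lemma}
\begin{proof}
A simple eigen-pair of~\eqref{eq:face} depends analytically on the weights, with derivative~\eqref{eq:deriv}, and its eigenvector stays in $C_\pi$. After the perturbation, the difference between the two sides of~\eqref{eq:sym} is small and sums to zero on each block. Moving weight between the pairs $\{u,x\}$ and $\{v,x\}$ of an edge as in the hypothesis changes $\MG f$ by a non-zero multiple of $\one_u-\one_v$. Both shares are positive, so small moves of this kind remove the difference.
\end{proof}

\begin{lemma}\label{lem:lowL}
There is a hypergraph of rank three for which $\LH$ has at least $(F_n+1)/2$ distinct eigenvalues.
\end{lemma}
\begin{proof}
Give every pair weight $1$ and every triple a small weight $\tau>0$, so that all degrees are equal. Fix $\pi$ with at least two blocks, and let $f$ maximise $R$ over the admissible vectors in the closure of $C_\pi$.

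We claim that $f\in C_\pi$. Otherwise some level set $X\neq V$ of $f$ consists of several blocks. Let $X'$ be the first of them, let $X''=X\setminus X'$, and put $g=\one_{X'}/|X'|-\one_{X''}/|X''|$. For small $\theta>0$, the vector $f+\theta g$ is feasible and has squared norm $\|f\|_w^2+O(\theta^2)$. Let $S_e$ and $I_e$ be the maximisers and minimisers of $f$ on $e$. The right derivative of $Q(f+\theta g)$ at $0$ is
\[
2\sum_ew(e)\Delta_f(e)\Bigl(\max_{S_e}g-\min_{I_e}g\Bigr).
\]
If the maximum and the minimum are replaced by averages, this becomes a linear function of $g$ that is invariant under permutations of $X$, and so it vanishes. The replacement increases no term. It strictly decreases the term of a triple with one vertex in each of $X'$, $X''$ and $V\setminus X$. So the derivative is positive, a contradiction.

Thus $f$ is a local maximiser of the Rayleigh quotient of~\eqref{eq:face} among admissible vectors, and hence a top eigenvector. Its eigenvalue is simple. Otherwise a path from $f$ to $-f$ through non-zero vectors of the eigenspace would give a maximiser on the boundary of $C_\pi$. Hence Lemma~\ref{lem:persist} applies.

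Suppose that $\lambda_\pi$ and $\lambda_{\pi'}$ coincide as functions of the weights. Let $f$ and $f'$ be the corresponding unit eigenvectors, and let $Y=ff^\top-f'f'^\top$. Then $Y\one=0$ and $\mathrm{tr}\,Y=0$, and~\eqref{eq:deriv} gives
\[
2Y_{uv}=(1-\lambda)(Y_{uu}+Y_{vv})\qquad\text{for }u\ne v .
\]
Summing over $v\neq u$ yields $\bigl(2+(1-\lambda)(n-2)\bigr)Y_{uu}=0$. As $\tau\to0$ we have $\lambda\to n/(n-1)$, so the factor is positive. Hence $Y=0$ and $f'=\pm f$, which means that $\pi'$ is $\pi$ or its reverse.

We have found $(F_n-1)/2$ different analytic functions. They take different non-zero values at generic weights near $w$, and $0$ is one more eigenvalue.
\end{proof}

\begin{lemma}\label{lem:lowJ}
There is a hypergraph of rank three for which $\JH$ has at least $F_{n-1}$ distinct eigenvalues.
\end{lemma}
\begin{proof}
Let $V=V'\cup\{o\}$ with $|V'|=n-1$. For distinct $u,v\in V'$, give $\{u,o\}$ weight $1$, give $\{u,v\}$ weight $\alpha=1/(2n-4)$, and give $\{u,v,o\}$ a small weight $\tau$. For $\tau=0$ this is a graph with the simple eigenvalue $1/3$, whose eigenvector $f^*$ is $1$ on $V'$ and $-3/2$ at $o$. Its other eigenvalues are $2$ and $1-2\alpha/3\ge2/3$.

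Let $\pi$ be one of the $F_{n-1}$ ordered partitions whose last block is $\{o\}$. Then~\eqref{eq:face} has a simple eigenvalue $\lambda=1/3+O(\tau)$, with eigenvector $f=f^*+O(\tau)$. For $u\in V'$, let $k_u$ be the number of vertices of $V'$ in later blocks, plus half the number of other vertices in the block of $u$. Equation~\eqref{eq:sym} at $u$ reads
\[
\bigl(\tfrac32-\alpha-\lambda d(u)\bigr)f(u)=-f(o)-\alpha\sum_{v\in V'}f(v)-\tau k_u\bigl(f(u)+f(o)\bigr).
\]
The factor on the left does not depend on $u$, and equals $1-\alpha+O(\tau)>0$. Also $f(u)+f(o)=-1/2+O(\tau)$. So $f(u)$ strictly increases with $k_u$. Hence $f\in C_\pi$, and Lemma~\ref{lem:persist} applies.

Consider the map that sends $f$ to $\|f\|_w^2$ and to the $n-1$ quantities~\eqref{eq:deriv} for the edges $\{u,o\}$. At $f^*$, with $\lambda=1/3$, the quantity for $\{u,o\}$ has derivative $-5/3$ in $f(u)$ and derivative $0$ in $f(o)$. So the Jacobian is non-singular at $f^*/\|f^*\|_w$, and the map is injective near this point, uniformly for small $\tau$. Therefore different partitions give different analytic functions $\lambda_\pi$, and generic weights separate their values.
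\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
The $F_n-1$ ordered partitions with at least two blocks come in reverse pairs, and the two members of a pair carry the same eigenvalues. For $\LH$, Lemma~\ref{lem:one} allows $(F_n-1)/2$ eigenvalues besides $0$. For $\JH$ it allows $F_n-1$, and constant vectors add at most one. Lemmas~\ref{lem:lowL} and~\ref{lem:lowJ} give the lower bounds.
\end{proof}

\section{Concluding remarks}
Passing from rank two to rank three raises the possible number of eigenvalues from $n$ to $2^{\Theta(n\log n)}$, and makes the search for a good eigenvector complete for local search. Our hard instances use exponentially large weights and exponentially small $\epsilon$. They do not conflict with guarantees that are polynomial in $1/\epsilon$, and they do not show that good cuts are hard to find.

Three questions remain open. Is the problem in the second statement of Theorem~\ref{thm:main} also $\PLS$-hard? Can some non-constant eigenvector of $\LH$ be found in polynomial time if its eigenvalue is unrestricted? What is the exact maximum number of eigenvalues of $\JH$?

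\end{document}
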